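# The manifold of hierarchical tensors by cutting one edge

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given for the theorem of Uschmajew and Vandereycken on real, finite-dimensional tensors of fixed hierarchical Tucker rank. The theorem states that this set, when nonempty, is a smooth embedded submanifold of explicit dimension, diffeomorphic to the quotient of the full-rank parameters by the group of basis changes. Cutting one edge of the tree turns the set into a product of two sets of matrices of the same kind, and one step of block elimination shows that such a product is a manifold. A single induction then yields the embedding, the dimension, the characterization of the parameters and their uniqueness up to basis changes. Proper actions, the quotient manifold theorem, horizontal spaces and Grassmann manifolds are not needed, and no derivative is computed. The proof applies to every finite tree, so it includes the tensor train and Tucker formats.

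**Keywords** Hierarchical Tucker format · tree tensor networks · embedded submanifold · quotient manifold · Schur complement

**Mathematics Subject Classification (2020)** 15A69 · 15A23 · 57R40

## 1 Introduction

A function of $d$ variables sampled on a product grid is a tensor in $\mathbb{R}^{n_1\times\cdots\times n_d}$. For large $d$ such a tensor cannot be stored entry by entry, and numerical methods work with a low-rank representation instead. Many of these methods optimize over the tensors of a given rank or project a differential equation onto their tangent spaces. They rely on two facts: these tensors form a submanifold, and the stored parameters describe it smoothly up to a known redundancy. The subject of this paper is an elementary proof of both facts.

### 1.1 Tensor formats on trees

The *hierarchical Tucker (HT) format* of Hackbusch and Kühn [7], see also [6], builds a tensor from small arrays placed at the nodes of a binary tree $T$. The sizes of the arrays are governed by a tuple $\mathbf{k}=(k_t)_{t\in T}$ of matrix ranks, called the hierarchical rank. The *tensor train (TT) format* [13] and the Tucker format arise in the same way from a path and from a star. In each case a change of basis along an edge alters the arrays but not the tensor.

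### 1.2 The geometry of tensors of fixed rank

Let $\mathcal{H}$ be the set of tensors of hierarchical rank $\mathbf{k}$, assumed nonempty. Let $\mathcal{M}$ be the set of full-rank parameters and $\mathcal{G}$ the group of basis changes. Uschmajew and Vandereycken [14, Theorem 4.11] proved that $\mathcal{H}$ is an embedded submanifold of dimension $\dim\mathcal{M}-\dim\mathcal{G}$, and that the parametrization induces a diffeomorphism $\mathcal{M}/\mathcal{G}\to\mathcal{H}$.

Their proof has four stages. Several recursions over the tree identify $\mathcal{H}$ with $\mathcal{M}/\mathcal{G}$ as a set. The action is shown to be proper, so that the quotient manifold theorem applies. A horizontal space and a recursion for the derivative show that the induced map is an immersion. Finally, a convergence argument in Grassmann manifolds gives the continuity of its inverse.

For the TT format, the manifold structure was studied earlier by Holtz, Rohwedder and Schneider [9], and a description by principal bundles is given in [8]. Falcó, Hackbusch and Nouy [4, 5] treat general trees in the wider setting of Banach spaces, where they construct atlases from charts of Grassmann manifolds. Closest to our argument is the treatment of the TT format in [15, Section 9.3.3], which proceeds by induction from the Schur complement description of fixed-rank matrices. Successive skeleton decompositions are also used in [2, Section 6] to parametrize a dense open part of the TT variety.

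The idea of splitting a tree and multiplying the two resulting sets of matrices comes from algebraic phylogenetics. It is found in Allman and Rhodes [1] and in Draisma and Kuttler [3], who study the ideal of a product of two $\mathrm{GL}$-stable matrix varieties. The results of [3] were recently used to find the ideals of tree tensor network varieties [10]. Edge cuts also appear in [11], where the minimal representations and the attainable ranks are characterized for arbitrary trees.

### 1.3 Contributions

We prove the full theorem of [14], including the existence and uniqueness of the smooth structure on $\mathcal{M}/\mathcal{G}$; see Theorem 4.3. The statement is theirs, and our contribution is the proof. It rests on two lemmas.

First, we cut an edge and keep its rank condition on both loose ends. The two halves are then objects of the same kind as the whole, and

$$\mathcal{M}=\mathcal{M}_1\times\mathcal{M}_2,\qquad \mathcal{H}=\{UV^{\mathsf T}\colon U\in\mathcal{H}_1,\ V\in\mathcal{H}_2\}$$

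(Lemma 3.2). Second, the product of two $\mathrm{GL}_k$-invariant embedded submanifolds of matrices with $k$ independent columns is an embedded submanifold, and exactly $k^2$ dimensions are lost (Lemma 4.1). This is a smooth counterpart of the product construction in [1, 3].

One induction on the number of edges now replaces the four stages described above. The only chart that occurs is the classical one for a matrix with an invertible block, so no atlas or system of defining equations has to be assembled along the tree. The existence and essential uniqueness of HT decompositions come out of the same induction. We use no result on tensors from the literature, only the three textbook facts in the next section.

## 2 Preliminaries

All arrays are real and of finite size, and smooth means $C^\infty$. If the indices of a tensor $\mathbf{X}$ are divided into two groups, its entries form a matrix whose rows are labeled by one group and whose columns are labeled by the other. This matrix is an *unfolding* of $\mathbf{X}$. An empty group gives a single row or column. We write $X^{(t)}$ for the unfolding whose rows belong to the index, or set of indices, $t$. Multi-indices are ordered lexicographically. The tensor $A\circ_j\mathbf{X}$ is defined by $(A\circ_j\mathbf{X})^{(j)}=AX^{(j)}$.

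Let $\mathbb{R}_*^{m\times k}$ be the open set of $m\times k$ matrices of rank $k$. From linear algebra we need the rank factorization.

**(F1)** For $U\in\mathbb{R}^{m\times k}$ and $V\in\mathbb{R}^{n\times k}$, the product $UV^{\mathsf T}$ has rank $k$ if and only if both factors do. Every $m\times n$ matrix of rank $k$ is such a product. Any other such factorization of it is $(UA,VA^{-\mathsf T})$ for exactly one $A\in\mathrm{GL}_k$.

A *local section* of a smooth map $g$ *through* $x$ is a smooth map $\sigma$, defined near $g(x)$, with $g\circ\sigma=\mathrm{id}$ and $\sigma(g(x))=x$. Besides the basic properties of embedded submanifolds, we use two consequences of the inverse function theorem [12, Chapters 4 and 5].

**(F2)** A smooth map is a submersion at $x$ if and only if it has a local section through $x$. Submersions are open maps.

**(F3)** If $g\colon\mathcal{X}\to\mathcal{Y}$ is a submersion at every point of a nonempty level set, then that level set is an embedded submanifold of $\mathcal{X}$ of codimension $\dim\mathcal{Y}$.

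## 3 The hierarchical Tucker decomposition

We recall the objects of [14] and then describe them in a form that is preserved when an edge is cut.

### 3.1 The format and its rank

Let $d\ge2$. A *dimension tree* $T$ is a rooted binary tree whose nodes are nonempty subsets of $\{1,\dots,d\}$. The root is $t_r=\{1,\dots,d\}$, and the set $L$ of leaves consists of the singletons. Every other node $t$, as well as the root, is the disjoint union of its sons $t_1,t_2$, where the elements of $t_1$ precede those of $t_2$. Put $n_t=\prod_{\mu\in t}n_\mu$, and fix positive integers $\mathbf{k}=(k_t)_{t\in T}$ with $k_{t_r}=1$. The tensors of hierarchical rank $\mathbf{k}$ form the set

$$\mathcal{H}_{T,\mathbf{k}}=\{\mathbf{X}\in\mathbb{R}^{n_1\times\cdots\times n_d}\colon \operatorname{rank}X^{(t)}=k_t\text{ for all }t\in T\}.$$

A parameter $x=(U_t,\mathbf{B}_t)$ consists of matrices $U_t\in\mathbb{R}^{n_t\times k_t}$ for $t\in L$ and tensors $\mathbf{B}_t\in\mathbb{R}^{k_t\times k_{t_1}\times k_{t_2}}$ for $t\in T\setminus L$. It represents the tensor $f(x)$ defined by

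$$U_t=(U_{t_1}\otimes U_{t_2})(B_t^{(1)})^{\mathsf T}\quad(t\in T\setminus L),\qquad \operatorname{vec}f(x)=U_{t_r}.\tag{3.1}$$

Let $\mathcal{M}_{T,\mathbf{k}}$ be the set of parameters in which each leaf matrix $U_t$ has rank $k_t$ and the unfoldings $B_t^{(1)},B_t^{(2)},B_t^{(3)}$ of each $\mathbf{B}_t$ have ranks $k_t,k_{t_1},k_{t_2}$. The group

$$\mathcal{G}_{T,\mathbf{k}}=\{(A_t)_{t\in T}\colon A_t\in\mathrm{GL}_{k_t},\ A_{t_r}=1\}$$

acts from the right by

$$U_t\mapsto U_tA_t,\qquad \mathbf{B}_t\mapsto A_t^{\mathsf T}\circ_1A_{t_1}^{-1}\circ_2A_{t_2}^{-1}\circ_3\mathbf{B}_t.\tag{3.2}$$

### 3.2 Networks with marked legs

**Definition 3.1** A *network* is a finite tree with oriented edges, together with finitely many *legs*, each attached to one vertex. Some of the legs may be *marked*. Edges and marked legs are called *bonds*. Each edge or leg $c$ carries an index with $k_c\ge1$ values, and $k_c$ is its *size*.

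A *core* at a vertex $w$ is an array $\mathbf{C}_w$ with one index for each edge or leg at $w$. Let $M$ be the vector space of all tuples $x=(\mathbf{C}_w)$ of cores, and $W$ the space of arrays with one index for each leg. The *contraction* $f\colon M\to W$ multiplies the entries of the cores and sums over all edge indices. It is a polynomial map.

Every bond $c$ divides the legs into two groups: an edge separates the legs on its two sides, and a marked leg is separated from all the other legs. Let $X^{(c)}$ be the corresponding unfolding of $\mathbf{X}\in W$. Its rank does not depend on which group labels the rows, or on the order of the indices. Define

$$\begin{aligned}
\mathcal{H}&=\{\mathbf{X}\in W\colon \operatorname{rank}X^{(c)}=k_c\text{ for every bond }c\},\\
\mathcal{M}&=\{x\in M\colon \operatorname{rank}C_w^{(c)}=k_c\text{ for every vertex }w\text{ and every bond }c\text{ at }w\}.
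\end{aligned}$$

The set $\mathcal{M}$ is open in $M$, because $C_w^{(c)}$ has only $k_c$ rows.

The group $\mathcal{G}=\prod_{e}\mathrm{GL}_{k_e}$, with one factor for each edge, acts on $M$ from the right. The component $A_e$ applies $A_e^{\mathsf T}\circ_e$ to the core at the tail of $e$ and $A_e^{-1}\circ_e$ to the core at its head. We write $x\cdot\mathsf{A}$ for the result. Invertible factors do not change ranks, so the action preserves $\mathcal{M}$. The two factors cancel in the sum over the index of $e$, so $f(x\cdot\mathsf{A})=f(x)$.

The HT format is the following network. The vertices are the nodes of $T$. Each $t\ne t_r$ is the tail of an edge of size $k_t$ leading to its father. The leaf $\{\mu\}$ has an unmarked leg of size $n_\mu$, and the root has a marked leg of size one. The cores are then the leaf matrices and the tensors $\mathbf{B}_t$, and (3.1) evaluates their contraction from the leaves upwards. The edge leaving $t$ gives the unfolding $X^{(t)}$, the root leg gives $X^{(t_r)}=\operatorname{vec}\mathbf{X}$, and the action is (3.2). Hence for this network

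$$\mathcal{H}=\mathcal{H}_{T,\mathbf{k}},\qquad\mathcal{M}=\mathcal{M}_{T,\mathbf{k}},\qquad\mathcal{G}=\mathcal{G}_{T,\mathbf{k}}.\tag{3.3}$$

### 3.3 Cutting an edge

Let $e$ be an edge of size $k$ in a network $N$. Remove it, and attach a new *marked* leg of size $k$ to each of its endpoints. This gives a network $N_1$ containing the tail and a network $N_2$ containing the head. Their objects carry the subscripts $1$ and $2$. Every core keeps its indices and its rank conditions, so

$$M=M_1\times M_2,\qquad\mathcal{M}=\mathcal{M}_1\times\mathcal{M}_2,\qquad\mathcal{G}=\mathcal{G}_1\times\mathcal{G}_2\times\mathrm{GL}_k.\tag{3.4}$$

Let $m$ and $n$ be the products of the sizes of the old legs in $N_1$ and $N_2$. By unfolding, we identify $W_1=\mathbb{R}^{m\times k}$, $W_2=\mathbb{R}^{n\times k}$ and $W=\mathbb{R}^{m\times n}$. Summing over the index of $e$ last gives

$$f(x_1,x_2)=f_1(x_1)f_2(x_2)^{\mathsf T}.\tag{3.5}$$

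Since the new legs are marked, $\mathcal{H}_1\subseteq\mathbb{R}_*^{m\times k}$ and $\mathcal{H}_2\subseteq\mathbb{R}_*^{n\times k}$.

**Lemma 3.2** *For $U\in W_1$ and $V\in W_2$ we have*

$$UV^{\mathsf T}\in\mathcal{H}\quad\Longleftrightarrow\quad U\in\mathcal{H}_1\text{ and }V\in\mathcal{H}_2,$$

*and every element of $\mathcal{H}$ is such a product. The sets $\mathcal{H}_1$ and $\mathcal{H}_2$ are invariant under right multiplication by $\mathrm{GL}_k$.*

*Proof* By (F1), every matrix that satisfies the rank condition at $e$ is a product $X=UV^{\mathsf T}$. Such a product satisfies the condition if and only if $U$ and $V$ have rank $k$, and these are the conditions at the two new legs. Assume that they hold.

Let $c$ be any other bond, say in $N_1$. Arrange $U^{(c)}$ so that the new leg is the last column index. In $N$, the old legs of $N_2$ take the place of this leg, and therefore

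$$X^{(c)}=U^{(c)}(I\otimes V^{\mathsf T}).$$

The matrix $I\otimes V^{\mathsf T}$ has full row rank, so $\operatorname{rank}X^{(c)}=\operatorname{rank}U^{(c)}$. Bonds in $N_2$ are treated symmetrically, which proves the equivalence. For $A\in\mathrm{GL}_k$, the same identity reads $(UA)^{(c)}=U^{(c)}(I\otimes A)$, which gives the invariance. □

## 4 The smooth manifold of fixed rank

### 4.1 Products of invariant matrix manifolds

The local geometry is contained in one lemma about matrices.

**Lemma 4.1** *Let $\mathcal{U}\subseteq\mathbb{R}_*^{m\times k}$ and $\mathcal{V}\subseteq\mathbb{R}_*^{n\times k}$ be nonempty embedded submanifolds, invariant under right multiplication by $\mathrm{GL}_k$. Then*

$$\mathcal{P}=\{UV^{\mathsf T}\colon U\in\mathcal{U},\ V\in\mathcal{V}\}$$

*is an embedded submanifold of $\mathbb{R}^{m\times n}$ of dimension $\dim\mathcal{U}+\dim\mathcal{V}-k^2$, and the map $p\colon\mathcal{U}\times\mathcal{V}\to\mathcal{P}$, $(U,V)\mapsto UV^{\mathsf T}$, is a submersion.*

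*Proof* Write $\tau(U)$ for the top $k\times k$ block of a matrix $U$ with $k$ columns. Fix $(U_0,V_0)\in\mathcal{U}\times\mathcal{V}$. After permuting the coordinates of $\mathbb{R}^m$ and $\mathbb{R}^n$, we may assume that $\tau(U_0)$ and $\tau(V_0)$ are invertible. Then $U_0V_0^{\mathsf T}$ lies in the open set $\mathcal{O}\subseteq\mathbb{R}^{m\times n}$ of matrices whose leading $k\times k$ block $P$ is invertible. On $\mathcal{O}$, block elimination gives

$$X=\begin{pmatrix}P&Q\\R&S\end{pmatrix}
=\underbrace{\begin{pmatrix}I\\RP^{-1}\end{pmatrix}}_{u(X)}\underbrace{\begin{pmatrix}P&Q\end{pmatrix}}_{v(X)^{\mathsf T}}+\begin{pmatrix}0&0\\0&s(X)\end{pmatrix},\qquad s(X)=S-RP^{-1}Q.$$

The map $\Psi=(u,v,s)$ is a diffeomorphism from $\mathcal{O}$ onto

$$\{U\colon\tau(U)=I\}\times\{V\colon\tau(V)\in\mathrm{GL}_k\}\times\mathbb{R}^{(m-k)\times(n-k)},$$

and the displayed decomposition is its inverse.

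If $X=UV^{\mathsf T}\in\mathcal{O}$, then $P=\tau(U)\tau(V)^{\mathsf T}$. So $A=\tau(U)$ is invertible and $\Psi(X)=(UA^{-1},VA^{\mathsf T},0)$. The invariance of $\mathcal{U}$ and $\mathcal{V}$ now shows that

$$\Psi(\mathcal{P}\cap\mathcal{O})=\mathcal{U}'\times\mathcal{V}'\times\{0\},$$

where $\mathcal{U}'=\{U\in\mathcal{U}\colon\tau(U)=I\}$ and $\mathcal{V}'=\{V\in\mathcal{V}\colon\tau(V)\in\mathrm{GL}_k\}$.

The set $\mathcal{V}'$ is open in $\mathcal{V}$. For every $U\in\mathcal{U}'$, the map $A\mapsto UA$ on $\mathrm{GL}_k$ is a local section of $\tau\colon\mathcal{U}\to\mathbb{R}^{k\times k}$ through $U$. By (F2) and (F3), $\mathcal{U}'$ is embedded in $\mathcal{U}$ with codimension $k^2$. Hence $\mathcal{P}\cap\mathcal{O}$ is an embedded submanifold of the stated dimension.

Finally, with $A=\tau(U_0)$, the map $X\mapsto(u(X)A,\,v(X)A^{-\mathsf T})$ on $\mathcal{P}\cap\mathcal{O}$ is a local section of $p$ through $(U_0,V_0)$. Since $(U_0,V_0)$ was arbitrary, both claims follow. □

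### 4.2 The induction

**Proposition 4.2** *The following statements hold for every network.*

(i) *$f^{-1}(\mathcal{H})=\mathcal{M}$ and $f(\mathcal{M})=\mathcal{H}$.*

(ii) *If $\mathcal{H}$ is nonempty, it is an embedded submanifold of $W$ of dimension $\dim M-\dim\mathcal{G}$, and $\phi=f|_{\mathcal{M}}\colon\mathcal{M}\to\mathcal{H}$ is a submersion.*

(iii) *If $x,y\in\mathcal{M}$ and $f(x)=f(y)$, then $y=x\cdot\mathsf{A}$ for exactly one $\mathsf{A}\in\mathcal{G}$.*

*Proof* We use induction on the number of edges. If there are none, then $f$ is the identity, $\mathcal{G}$ is trivial, and $\mathcal{H}=\mathcal{M}$ is open in $W$. Otherwise, cut any edge $e$ as in Section 3.3. The proposition holds for $N_1$ and $N_2$.

(i) By (3.5) and Lemma 3.2,

$$f^{-1}(\mathcal{H})=f_1^{-1}(\mathcal{H}_1)\times f_2^{-1}(\mathcal{H}_2)=\mathcal{M}_1\times\mathcal{M}_2=\mathcal{M},$$

and $\phi$ is the composition of two surjections,

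$$\mathcal{M}_1\times\mathcal{M}_2\xrightarrow{\ \phi_1\times\phi_2\ }\mathcal{H}_1\times\mathcal{H}_2\xrightarrow{\ p\ }\mathcal{H}.$$

(ii) By Lemma 3.2 and the induction hypothesis, Lemma 4.1 applies to $\mathcal{H}_1$ and $\mathcal{H}_2$. So $\mathcal{H}$ is embedded, and both arrows above are submersions. By (3.4),

$$\dim\mathcal{H}=(\dim M_1-\dim\mathcal{G}_1)+(\dim M_2-\dim\mathcal{G}_2)-k^2=\dim M-\dim\mathcal{G}.$$

(iii) Let $x^A=(x_1^A,x_2^A)\in\mathcal{M}$ be the result of letting $A\in\mathrm{GL}_k$ act on the edge $e$ alone. Then

$$f_1(x_1^A)=f_1(x_1)A,\qquad f_2(x_2^A)=f_2(x_2)A^{-\mathsf T}.$$

By (3.5) and (F1), there is exactly one $A$ with $f_i(y_i)=f_i(x_i^A)$ for $i=1,2$. By the induction hypothesis, these two equations hold if and only if $y_i=x_i^A\cdot\mathsf{A}_i$ for some $\mathsf{A}_i\in\mathcal{G}_i$, and the $\mathsf{A}_i$ are then unique. Thus $\mathsf{A}=(\mathsf{A}_1,\mathsf{A}_2,A)$ is the only element of $\mathcal{G}$ that takes $x$ to $y$. □

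### 4.3 The embedding and the quotient

We can now read off Theorem 4.11 of [14], together with the quotient structure of [14, Theorem 4.3] to which it refers.

**Theorem 4.3** *Let $T$ be a dimension tree and $\mathbf{k}$ a rank tuple for which $\mathcal{H}=\mathcal{H}_{T,\mathbf{k}}$ is nonempty. Put $\mathcal{M}=\mathcal{M}_{T,\mathbf{k}}$ and $\mathcal{G}=\mathcal{G}_{T,\mathbf{k}}$. Then $\mathcal{H}$ is a smooth embedded submanifold of $\mathbb{R}^{n_1\times\cdots\times n_d}$, with*

$$\dim\mathcal{H}=\sum_{t\in L}n_tk_t+\sum_{t\in T\setminus L}k_tk_{t_1}k_{t_2}-\sum_{t\in T\setminus\{t_r\}}k_t^2.$$

*The group $\mathcal{G}$ acts freely on $\mathcal{M}$, and its orbits are embedded submanifolds. The orbit space $\mathcal{M}/\mathcal{G}$, with the quotient topology, has exactly one smooth manifold structure for which the projection $\pi\colon\mathcal{M}\to\mathcal{M}/\mathcal{G}$ is a submersion. For this structure,*

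$$\widehat\phi\colon\mathcal{M}/\mathcal{G}\to\mathcal{H},\qquad\pi(x)\mapsto f(x),$$

*is a diffeomorphism.*

*Proof* By (3.3) and Proposition 4.2, the set $\mathcal{H}$ is embedded with the stated dimension, the action is free, and $\phi\colon\mathcal{M}\to\mathcal{H}$ is a surjective submersion whose level sets are the orbits. The orbits are embedded by (F3).

Since $\phi$ is continuous and open, the bijection $\widehat\phi$ is a homeomorphism. Use it to transport the smooth structure of $\mathcal{H}$ to $\mathcal{M}/\mathcal{G}$. Then $\pi=\widehat\phi^{-1}\circ\phi$ is a submersion.

Now consider any smooth structure for which $\pi$ is a submersion. Locally we have $\widehat\phi=\phi\circ\sigma$ and $\widehat\phi^{-1}=\pi\circ\sigma'$, where $\sigma$ and $\sigma'$ are local sections of $\pi$ and $\phi$. So $\widehat\phi$ is a diffeomorphism, and the structure is the transported one. □

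**Remark 4.4** Horizontal spaces remain useful for computation, and their main property now follows from the proof. Since $\phi$ is a submersion whose level sets are the orbits, the kernel of $\mathrm{D}\phi(x)$ is the tangent space to the orbit of $x$. Hence $\mathrm{D}\phi(x)$ maps every complement of that space isomorphically onto $T_{\phi(x)}\mathcal{H}$. This is the first assertion of [14, Corollary 4.13].

## 5 Tensors of fixed TT-rank and other trees

The proof of Theorem 4.3 used the dimension tree only to evaluate $\dim M-\dim\mathcal{G}$. Its conclusions therefore hold, with this dimension, for every network with $\mathcal{H}\neq\emptyset$.

For the TT format, take a path with vertices $1,\dots,d$ and edge sizes $\mathbf{r}=(r_1,\dots,r_{d-1})$, and attach an unmarked leg of size $n_\mu$ to the vertex $\mu$. With $r_0=r_d=1$, the cores are tensors $\mathbf{B}_\mu\in\mathbb{R}^{r_{\mu-1}\times n_\mu\times r_\mu}$. The three objects of Section 3.2 become

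$$\begin{aligned}
\mathcal{T}_{\mathbf{r}}&=\{\mathbf{X}\colon\operatorname{rank}X^{(\{1,\dots,\mu\})}=r_\mu\text{ for }1\le\mu<d\},\\
\mathcal{M}_{\mathbf{r}}&=\{(\mathbf{B}_\mu)\colon\operatorname{rank}B_\mu^{(3)}=\operatorname{rank}B_{\mu+1}^{(1)}=r_\mu\text{ for }1\le\mu<d\},\\
\mathcal{G}_{\mathbf{r}}&=\mathrm{GL}_{r_1}\times\cdots\times\mathrm{GL}_{r_{d-1}}.
\end{aligned}$$

We thus obtain [14, Theorem 5.3], whose proof is only outlined there, with no further argument.

**Corollary 5.1** *If $\mathcal{T}_{\mathbf{r}}$ is nonempty, it is an embedded submanifold of $\mathbb{R}^{n_1\times\cdots\times n_d}$ of dimension*

$$\sum_{\mu=1}^d r_{\mu-1}n_\mu r_\mu-\sum_{\mu=1}^{d-1}r_\mu^2,$$

*and the contraction induces a diffeomorphism $\mathcal{M}_{\mathbf{r}}/\mathcal{G}_{\mathbf{r}}\to\mathcal{T}_{\mathbf{r}}$.*

A star with an unmarked leg at each outer vertex gives the same result for tensors of fixed multilinear rank $(k_1,\dots,k_d)$. When this set is nonempty, its dimension is $\prod_\mu k_\mu+\sum_\mu k_\mu(n_\mu-k_\mu)$. Dimension trees whose nodes have more than two sons are networks as well, and need no separate treatment.
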